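\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\sgn}{sgn}

\title{The Exact Worst-Case Error of the Corner Rule in Robust Logarithmic Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon Merton problem with logarithmic utility and one stock, whose drift is an Ornstein--Uhlenbeck process and whose variance is a GARCH diffusion. Both are observed, their noises are independent, and their mean-reversion parameters may move within a box. U\u{g}urlu proposed an explicit worst case, which selects corners of the box and switches when the drift crosses the interest rate. We prove that this rule overstates the robust utility premium over riskless investment by at most an explicit factor, which increases from $4$ and grows quadratically in the horizon $T$. The factor is sharp as the initial state and the coefficients of the drift process vary, even when the rule is compared with constant parameters only. Over the same family of models, no other rule guarantees a smaller factor for all horizons up to $T$ at once. When the long-run level of the drift is uncertain, the corner rule is the worst adapted scenario if and only if the interval for that level is centred at the interest rate.
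\end{abstract}

\noindent\emph{Mathematics Subject Classification:} 91G10; 93E20\\
\emph{Keywords:} Merton problem; Knightian uncertainty; Bang-bang control; Sharp bounds

\section{Introduction}

The robust form of Merton's problem \cite{Me} evaluates each strategy under the least favourable member of a set of priors \cite{GS}. When drift and volatility range over a fixed compact set, a worst prior can often be found by a static minimization, and it is then the same for every horizon; see \cite{NN} and, for a recent general treatment, \cite{KW}. A robust model with a stochastic factor is studied in \cite{HS}.

U\u{g}urlu \cite{U} considers unbounded coefficients. The drift $\mu$ is an Ornstein--Uhlenbeck process, the variance $\nu$ is a GARCH diffusion, and their mean-reversion parameters are uncertain. Section~3 of \cite{U} takes the derivative $V_\mu$ of the value function to have the sign of $\mu-r$, where $r$ is the interest rate, and reads off the worst parameters as corners of the parameter box. We call this the \emph{corner rule}. The sign of $V_\mu$ is not proved there, and we shall see that the rule is in general not the worst case.

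The adversary's problem is related to the bounded-velocity follower. For a symmetric control set, pushing towards the origin at full speed is optimal \cite{Be,IW}. For a constant asymmetric interval the switching point moves away from the origin. It is known explicitly for discounted cost \cite{BSW} and for ergodic cost \cite{AC}, and \cite{LQ} gives the switching curve for a terminal cost. The present problem has a finite-horizon running cost, state-dependent drift bounds and the random weight $1/\nu$. We know of no earlier performance guarantee for the corner rule outside the symmetric case.

We determine how far the value given by the corner rule can be lowered. Measure values by their premium over riskless investment. Let $\kappa$ be the smallest mean-reversion speed of $\nu$ plus the square of its volatility coefficient, and put
\begin{equation}\label{rho}
\rho(L)=\frac{\int_0^1e^{Ls}s^2\,ds}{\min_{c}\int_0^1e^{Ls}(s-c)^2\,ds}
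=\frac{(e^L-1)\big((L^2-2L+2)e^L-2\big)}{(e^L-1)^2-L^2e^L}.
\end{equation}
Thus $\rho(0)=4$, $\rho(1)\approx5.27$, and $\rho(L)\sim L^2$ as $L\to\infty$. For observed $\mu$ and $\nu$ with independent noises, we prove the following.
\begin{itemize}
\item For every box and initial state, the robust premium is at least $1/\rho(\kappa T)$ times the premium under the corner rule, even if the adversary reacts to the whole past (Theorem~\ref{lower}).
\item As the initial state and the coefficients of $\mu$ vary, this factor is approached by an adversary with constant parameters. In the same examples, no scenario achieves a smaller limiting factor for all horizons up to $T$ (Theorem~\ref{sharp}). So the guarantee cannot be improved by another table of corners, or by any other rule that ignores the horizon.
\item If the interval for the long-run level of $\mu$ is not a single point, the corner rule is the worst adapted scenario exactly when the midpoint of that interval is $r$ (Theorem~\ref{exact}). Sufficiency is the comparison argument of \cite{IW}.
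\end{itemize}
As a by-product, the sign control in the finite-horizon bounded-velocity follower with quadratic running cost is within the sharp factor $4$ of optimal (Corollary~\ref{follower}).

Section~2 sets up the model. Section~3 proves the lower bound, Section~4 treats sharpness and exactness, and Section~5 concludes.

\section{Model Dynamics and the Robust Value}

\subsection{Framework and Model Dynamics}

We work on three-dimensional Wiener space with measure $\bbP$, independent coordinate processes $W^S,W^\mu,W^\sigma$, and the augmented natural filtration. The interest rate is $r>0$, and
\begin{align*}
dS_t&=S_t\big(\mu_t\,dt+\sqrt{\nu_t}\,dW^S_t\big),\\
d\mu_t&=\theta^\mu_t(\eta^\mu_t-\mu_t)\,dt+\sigma\,dW^\mu_t,\\
d\nu_t&=\theta^\sigma_t(\eta^\sigma_t-\nu_t)\,dt+\xi\nu_t\,dW^\sigma_t .
\end{align*}
The constants $\sigma,\xi,\nu_0>0$ and $\mu_0\in\bbR$ are known. We write $Z=\mu-r$.

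\subsection{Model Uncertainty}

The parameters $\gamma=(\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma)$ take values in a box
\[
\Gamma=[\theta^\mu_-,\theta^\mu_+]\times[\eta^\mu_-,\eta^\mu_+]\times[\theta^\sigma_-,\theta^\sigma_+]\times[\eta^\sigma_-,\eta^\sigma_+]\subset(0,\infty)^4,
\]
whose sides may be single points. We set
\[
\kappa=\theta^\sigma_-+\xi^2 .
\]
A \emph{scenario} is a progressively measurable $\Gamma$-valued process. Let $\cA$ be the set of all scenarios and $\cA^d$ the set of deterministic piecewise constant ones. The priors in \cite{U} are defined through deterministic scenarios, whereas the Hamilton--Jacobi--Bellman equation used there corresponds to $\cA$. Theorems~\ref{lower} and~\ref{sharp} cover both classes.

\subsection{The Corner Rule}

The extreme drifts of $Z$ and the largest drift of $\nu$ are
\begin{gather*}
b_-(z)=\min_\Gamma\theta^\mu(\eta^\mu-r-z),\qquad b_+(z)=\max_\Gamma\theta^\mu(\eta^\mu-r-z),\\
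a(v)=\max_\Gamma\theta^\sigma(\eta^\sigma-v).
\end{gather*}
These functions are Lipschitz and decreasing, and the extrema are attained at corners of $\Gamma$. Put $\hat b=b_-$ on $(0,\infty)$ and $\hat b=b_+$ on $(-\infty,0]$.

\begin{definition}\label{corner}
The corner rule $\hat\gamma\in\cA$ is the feedback scenario under which
\[
d\hat Z_t=\hat b(\hat Z_t)\,dt+\sigma\,dW^\mu_t,\qquad
d\hat\nu_t=a(\hat\nu_t)\,dt+\xi\hat\nu_t\,dW^\sigma_t .
\]
\end{definition}

Since $\hat b$ is decreasing and has linear growth, the first equation has a weak solution by Girsanov's theorem and is pathwise unique. Hence it has a unique strong solution.

\begin{remark}
Definition~\ref{corner} minimizes the Hamiltonian of \cite{U} at every instant, using the signs of $V_\mu$ and $V_\nu$ stated there. The printed table in \cite{U} departs from this minimizer in three entries, apparently by misprint: $\eta^\mu_+<\mu<r$, $\nu<\eta^\sigma_-$ and $\nu>\eta^\sigma_+$. The two agree when $r\le\eta^\mu_+$ and $\eta^\sigma_-=\eta^\sigma_+$, which the examples in Theorem~\ref{sharp} allow.
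\end{remark}

Let $M_t=\exp(-\xi W^\sigma_t-\xi^2t/2)$. We need the following a priori facts.

\begin{lemma}\label{apriori}
\begin{enumerate}
\item[(i)] In every scenario, $\nu\le\hat\nu$, and $\sup_{t\le T}(|Z_t|+\nu_t+1/\nu_t)$ has moments of all orders.
\item[(ii)] If $\theta^\sigma_t\equiv\theta^\sigma_-$, then $\E[1/\nu_t]\le e^{\kappa t}/\nu_0$.
\item[(iii)] We have $1/\hat\nu_t=e^{\kappa t}M_tD_t/\nu_0$, where $D$ is continuous, nonincreasing, $(0,1]$-valued and adapted to $W^\sigma$. Moreover, $D_T\to1$ a.s.\ as $\nu_0\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E_t=\exp(\xi W^\sigma_t-\xi^2t/2)$, so that $1/\mathcal E_t=e^{\xi^2t}M_t$. It\^o's formula gives
\[
\frac{d}{dt}\,\frac{\nu_t}{\mathcal E_t}=\frac{\theta^\sigma_t(\eta^\sigma_t-\nu_t)}{\mathcal E_t}\le\frac{a(\nu_t)}{\mathcal E_t},
\]
with equality for $\hat\nu$. Comparison of ordinary differential equations yields
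\[
\nu_0\mathcal E_t\exp\Big(-\int_0^t\theta^\sigma_s\,ds\Big)\le\nu_t\le\hat\nu_t .
\]
Together with the linear growth of the coefficients, this proves (i) and (ii). The identity in (iii) holds with
\[
D_t=\exp\Big(-\int_0^t\Big(\theta^\sigma_-+\frac{a(\hat\nu_s)}{\hat\nu_s}\Big)ds\Big).
\]
The function $\theta^\sigma_-+a(v)/v$ is positive for $v>0$ and equals $\theta^\sigma_-\eta^\sigma_+/v$ for $v\ge\eta^\sigma_+$. Finally, $\min_{t\le T}\hat\nu_t\to\infty$ as $\nu_0\to\infty$.
\end{proof}

\subsection{Investor's Problem}

The investor starts with wealth $x_0>0$ and holds the fraction $\pi_t$ of her wealth $X^\pi_t$ in the stock. Here $\pi$ is a progressively measurable functional of $(S,\mu,\nu)$ with $\E\int_0^T\pi_t^4dt<\infty$ in every scenario. Define the \emph{premium} of a scenario by
\[
J_T(\gamma)=\frac12\,\E\int_0^T\frac{Z_t^2}{\nu_t}\,dt .
\]
By It\^o's formula and Lemma~\ref{apriori},
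\[
\E\log X^\pi_T=\log x_0+rT+J_T(\gamma)-\frac12\,\E\int_0^T\nu_t\Big(\pi_t-\frac{Z_t}{\nu_t}\Big)^2dt .
\]
The strategy $\pi=Z/\nu$ is admissible and is optimal in all scenarios at once. Hence the robust value $\sup_\pi\inf_\gamma\E\log X^\pi_T$ equals $\log x_0+rT$ plus
\[
J^*_T=\inf_{\gamma\in\cA}J_T(\gamma)\qquad\text{or}\qquad J^d_T=\inf_{\gamma\in\cA^d}J_T(\gamma),
\]
according to the class of scenarios. What remains to be found is the value and the worst case, not the portfolio.

Define $d\bbQ=M_T\,d\bbP$. Under $\bbQ$, the process $W^\mu$ is still a Brownian motion independent of $(W^S,W^\sigma)$. By Lemma~\ref{apriori}, for $t\le T$ and $\gamma\in\cA$,
\begin{equation}\label{Q}
2\nu_0J_t(\gamma)\ \ge\ \E^{\bbQ}\int_0^te^{\kappa s}D_sZ_s^2\,ds,
\qquad\text{with equality for }\gamma=\hat\gamma .
\end{equation}

\section{The Lower Bound for the Robust Value}

\begin{theorem}\label{lower}
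For every box $\Gamma$, all values of $r,\sigma,\xi,\mu_0,\nu_0$ as above and every $T>0$,
\[
J^d_T\ \ge\ J^*_T\ \ge\ \frac{J_T(\hat\gamma)}{\rho(\kappa T)} .
\]
\end{theorem}

We will dominate $|\hat Z|$ by a reflected chain, and relax the adversary's problem by allowing arbitrary upward jumps. Lemma~\ref{dp} bounds the reflected chain by increments of the relaxed value with respect to the horizon. Lemma~\ref{star} shows that the chain grows at most linearly in $L^2$, which makes motion at constant speed the extremal case. We begin by computing that case.

For $\kappa\ge0$, let $q(t)\in(0,1)$ be the mean of the probability density on $[0,1]$ proportional to $s\mapsto e^{\kappa ts}$. Define
\begin{gather*}
G(t)=\int_0^te^{\kappa s}s^2ds,\qquad H(t)=\min_c\int_0^te^{\kappa s}(s-c)^2ds,\\
A(t)=\frac{e^{-\kappa t}}{1-q(t)}+\frac1{q(t)},\qquad \Lambda(t)=\frac{\kappa}{q(t)A(t)} .
\end{gather*}
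The minimum in $H$ is attained at $c=tq(t)$, and $G(t)/H(t)=\rho(\kappa t)$.

\begin{lemma}\label{ref}
The functions $\rho$ and $t\mapsto e^{\kappa t}A(t)$ are nondecreasing on $[0,\infty)$, and
\begin{equation}\label{H}
H(T)=\int_0^T\frac{t^2}{A(t)}\exp\Big(\int_t^T\Lambda(s)\,ds\Big)dt .
\end{equation}
\end{lemma}

\begin{proof}
The derivative $q'$ is $\kappa$ times the variance of a law on $[0,1]$ with mean $q$. Hence $0\le q'\le\kappa q$. So $1/(1-q)$ and $e^{\kappa t}/q$ are nondecreasing, and their sum is $e^{\kappa t}A$.

Differentiation and integration by parts give, respectively,
\[
H'=e^{\kappa t}t^2(1-q)^2,\qquad \kappa H=e^{\kappa t}t^2(1-q)^2-t^2q^2 .
\]
Thus $G'/H'=(1-q)^{-2}$ is nondecreasing. Since $G(0)=H(0)=0$, so is $G/H$. Also
\[
A\,(H'-\Lambda H)=\frac{e^{-\kappa t}H'}{1-q}+\frac{H'-\kappa H}{q}=t^2(1-q)+t^2q=t^2,
\]
and solving this linear equation gives \eqref{H}.
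\end{proof}

In the next two lemmas, $F:\bbR\to\bbR$ is an increasing, concave, $1$-Lipschitz bijection, and $\zeta_1,\zeta_2,\dots$ are i.i.d.\ with a centred Gaussian density $\varphi$. The \emph{reflected chain} is
\[
R_0=0,\qquad R_{k+1}=\big(F(R_k)+\zeta_{k+1}\big)^+ .
\]
Call a square-integrable sequence $(Y_k)$, adapted to $(\zeta_k)$, \emph{feasible} if
\[
Y_{k+1}\ge F(Y_k)+\zeta_{k+1}\quad\text{for all }k.
\]
The starting point $Y_0$ is free. For $\beta\ge1$, let
\[
m_n=\inf\Big\{\E\sum_{k=0}^n\beta^kY_k^2:\ Y\text{ feasible}\Big\},
\]
so that $m_0=0$. This is a discrete monotone follower problem; compare \cite{KS}.

\begin{lemma}\label{dp}
For $n\ge1$ we have $m_n\ge\beta m_{n-1}$ and
\[
\big(\E R_n^2\big)^{1/2}\le\big(\beta^{-n}(m_n-m_{n-1})\big)^{1/2}+\big(m_n-\beta m_{n-1}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Set $v_{-1}=0$ and, for $n\ge0$,
\[
u_n(z)=z^2+\beta\,\E v_{n-1}(F(z)+\zeta_1),\qquad v_n(y)=\min_{z\ge y}u_n(z).
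\]
These functions are continuous with at most quadratic growth, and $u_n(z)\ge z^2$. Let $z_n$ be the smallest global minimizer of $u_n$. By dynamic programming, $m_n=u_n(z_n)$. An optimal sequence for horizon $n$ starts at $Y_0=z_n$ and takes $Y_k$ to be the smallest minimizer of $u_{n-k}$ on $[F(Y_{k-1})+\zeta_k,\infty)$.

We claim that $u_n-u_{n-1}$ is nondecreasing for $n\ge1$. The argument is the usual one for increasing differences \cite{To}. The function $v_0(y)-v_{-1}(y)=(y^+)^2$ is nondecreasing. If $v_{n-1}-v_{n-2}$ is nondecreasing, then so is $u_n-u_{n-1}$. Given $y<y'$, choose $z\ge y$ attaining $v_{n-1}(y)$ and $z'\ge y'$ attaining $v_n(y')$. Then
\begin{align*}
v_n(y)+v_{n-1}(y')&\le u_n(z\wedge z')+u_{n-1}(z\vee z')\\
&\le u_{n-1}(z)+u_n(z')=v_{n-1}(y)+v_n(y').
\end{align*}
So $v_n-v_{n-1}$ is nondecreasing, and the claim follows by induction. It implies $z_n\le z_{n-1}\le\dots\le z_0=0$.

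Fix $n$, put $c=-z_n\ge0$, and let $Y$ be the optimal sequence above. Then $Y_k\ge z_{n-k}\ge-c$. Since $F(y+c)\le F(y)+c$, induction on $k$ gives $R_k\le Y_k+c$. Hence
\[
(\E R_n^2)^{1/2}\le(\E Y_n^2)^{1/2}+c .
\]
The terms $Y_0,\dots,Y_{n-1}$ cost at least $m_{n-1}$, so $\beta^n\E Y_n^2\le m_n-m_{n-1}$. Since $v_{n-1}\ge m_{n-1}$, we also have $m_n=u_n(z_n)\ge c^2+\beta m_{n-1}$. Substituting these two bounds proves the lemma.
\end{proof}

The next lemma uses the backward iteration of Loynes \cite{Lo}. For concavity of the mean of a reflected L\'evy process, a related property, see \cite{Ke}.

\begin{lemma}\label{star}
The sequence $\E R_n^2/n^2$, $n\ge1$, is nonincreasing.
\end{lemma}

\begin{proof}
Let $\phi_k(x)=(F(x)+\zeta_k)^+$ and $\Phi_n=\phi_1\circ\dots\circ\phi_n$, with $\Phi_0$ the identity. Put $\Delta_n=\Phi_n(0)-\Phi_{n-1}(0)\ge0$. Then $R_n$ has the law of $\Delta_1+\dots+\Delta_n$. Define
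\[
K(i,k)=\E[\Delta_i\Delta_{i+k}],\qquad i\ge1,\ k\ge0 .
\]

\emph{Step 1: $K(i,k)$ and $\E\Delta_i$ are nonincreasing in $i$.}
Build $\tilde\Delta_j$ in the same way from $\phi_2,\phi_3,\dots$. Since $\phi_1$ is $1$-Lipschitz, $\Delta_{j+1}\le\tilde\Delta_j$ for every $j$. The sequences $\tilde\Delta$ and $\Delta$ have the same law.

\emph{Step 2: a comparison of tails.}
For $x\ge0$ and $k\ge1$, let $j_k(x)=\bbP(R_k>x)-\bbP(R_{k-1}>x)$. We show that, for every bounded nonincreasing $f\ge0$,
\begin{equation}\label{tails}
\int_0^\infty f\,j_{k+1}\,dx\le\int_0^\infty f\,j_k\,dx .
\end{equation}
From $\bbP(R_{k+1}>x)=\int\varphi(x-z)\,\bbP(F(R_k)>z)\,dz$ we get $j_k=\varphi*g_k$ on $[0,\infty)$, where
\[
g_1(z)=1_{\{z\le F(0)\}},\qquad g_{k+1}(z)=1_{\{z>F(0)\}}\,j_k(F^{-1}(z)).
\]
In particular, $j_k>0$. For nonnegative functions, write $g\preceq\tilde g$ if $g(z)\tilde g(z')\ge g(z')\tilde g(z)$ whenever $z<z'$. Gaussian convolution preserves this relation \cite{Ka}. Indeed, for $x<x'$, the difference $(\varphi*g)(x)(\varphi*\tilde g)(x')-(\varphi*g)(x')(\varphi*\tilde g)(x)$ is the integral over $\{z<z'\}$ of
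\[
\big[\varphi(x-z)\varphi(x'-z')-\varphi(x'-z)\varphi(x-z')\big]\,\big[g(z)\tilde g(z')-g(z')\tilde g(z)\big],
\]
and both factors are nonnegative.

The supports of $g_1$ and $g_2$ give $g_1\preceq g_2$. Further, $g_k\preceq g_{k+1}$ implies $j_k\preceq j_{k+1}$, which implies $g_{k+1}\preceq g_{k+2}$. So every ratio $j_{k+1}/j_k$ is nondecreasing. Hence, for some $x_*\in[0,\infty]$, the difference $j_{k+1}-j_k$ is nonpositive to the left of $x_*$ and nonnegative to its right. With $f(\infty)=\lim_{x\to\infty}f(x)$, Step~1 gives
\[
\int_0^\infty f\,(j_{k+1}-j_k)\,dx\le f(x_*)\,(\E\Delta_{k+1}-\E\Delta_k)\le0 .
\]

\emph{Step 3: $K(i,k)$ is nonincreasing in $k\ge1$.}
Suppose that $\phi_j\circ\dots\circ\phi_i(0)=0$ for some $j\le i$. Then also $\phi_j\circ\dots\circ\phi_{i-1}(0)=0$ by monotonicity, so $\Delta_i=0$. Thus, on $\{\Delta_i>0\}$, no truncation at zero occurs in computing $\Phi_i(0)$, and hence none occurs in computing $\Phi_i(x)$ for $x\ge0$. On this event $\Phi_i$ is a composition of increasing concave maps on $[0,\infty)$. Its right derivative $\Phi_i'$ is therefore nonincreasing, with values in $[0,1]$. Conditioning on $\zeta_1,\dots,\zeta_i$ gives
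\[
K(i,k)=\E\Big[\Delta_i\int_0^\infty\Phi_i'(x)\,j_k(x)\,dx\Big],
\]
and \eqref{tails} applies.

\emph{Step 4: averaging.}
Let $d_n$ be the average of $K(i,0)$ over $i\le n$. For $n\ge2$, let $o_n$ be the average of $K(i,j-i)$ over $1\le i<j\le n$. By Step~1, $d_{n+1}\le d_n$. From $2\Delta_i\Delta_j\le\Delta_i^2+\Delta_j^2$ we get $o_n\le d_n$.

For $n\ge2$, choose a uniform pair $i<j$ in $\{1,\dots,n+1\}$, delete a uniform third point, and relabel the remaining points in order. This produces a uniform pair in $\{1,\dots,n\}$ and increases neither $i$ nor $j-i$. Steps~1 and~3 thus give $o_{n+1}\le o_n$. Consequently, for $n\ge1$,
\[
\frac{\E R_{n+1}^2}{(n+1)^2}=\frac{d_{n+1}+n\,o_{n+1}}{n+1}\le\frac{d_{n+1}+(n-1)o_{n+1}}{n}\le\frac{\E R_n^2}{n^2}.\qedhere
\]
\end{proof}

We now return to continuous time, with general drift bounds.

\begin{proposition}\label{scalar}
Let $b_-\le b_+$ be nonincreasing Lipschitz functions on $\bbR$. Assume that $b_-$ is concave and
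\begin{equation}\label{side}
-b_+(-x)\le b_-(x)\qquad\text{for }x\ge0 .
\end{equation}
Let $W$ be a Brownian motion and $\alpha$ a process progressively measurable for its filtration. Suppose that
\[
dZ_t=\alpha_t\,dt+\sigma\,dW_t,\qquad b_-(Z_t)\le\alpha_t\le b_+(Z_t),\qquad
d\hat Z_t=\hat b(\hat Z_t)\,dt+\sigma\,dW_t,
\]
with $Z_0=\hat Z_0\in\bbR$ and $\hat b$ formed from $b_\pm$ as before. Then, for all $\kappa\ge0$ and $T>0$,
\begin{equation}\label{sc}
\E\int_0^Te^{\kappa t}\hat Z_t^2\,dt\le\rho(\kappa T)\,\E\int_0^Te^{\kappa t}Z_t^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1 and 2 we prove \eqref{sc} for $\hat Z_0=0$ and an \emph{arbitrary} $Z_0\in\bbR$.

\emph{Step 1: discretization.}
Let $\ell$ be a Lipschitz constant of $b_-$. Take $h=T/N$ with $h\ell<1$, and set $t_n=nh$, $\beta=e^{\kappa h}$ and $F(x)=x+hb_-(x)$. Lemmas~\ref{dp} and~\ref{star} apply, with noise variance $\sigma^2h$. The sequence
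\[
Y_n=Z_{t_n}+\ell\sum_{k<n}\int_{t_k}^{t_{k+1}}|Z_s-Z_{t_k}|\,ds
\]
is feasible for the increments of $\sigma W$, because $\alpha\ge b_-(Z)$ and $F$ is $1$-Lipschitz. The suprema of $|Z|$ and $|\hat Z|$ on $[0,T]$ are square integrable. By dominated convergence, their moduli of continuity at scale $h$ tend to $0$ in $L^2$. Hence
\begin{equation}\label{lim1}
\limsup_{N\to\infty}\,hm_N\le\E\int_0^Te^{\kappa t}Z_t^2\,dt .
\end{equation}

Let $B=\int\sgn(\hat Z)\,dW$, which is a Brownian motion. Drive the reflected chain by the increments $\zeta_n$ of $\sigma B$, and let $\omega_h$ be the modulus of continuity of $\hat Z$. If $\hat Z$ vanishes somewhere in $[t_n,t_{n+1}]$, then $|\hat Z_{t_{n+1}}|\le\omega_h$. Otherwise \eqref{side} gives
\[
|\hat Z_{t_{n+1}}|\le F(|\hat Z_{t_n}|)+\zeta_{n+1}+\ell h\omega_h .
\]
By induction, $|\hat Z_{t_n}|\le R_n+(1+\ell t_n)\omega_h$. Minkowski's inequality then yields
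\begin{equation}\label{lim2}
\E\int_0^Te^{\kappa t}\hat Z_t^2\,dt\le\liminf_{N\to\infty}\,h\sum_{n=1}^N\beta^n\E R_n^2 .
\end{equation}

\emph{Step 2: summation.}
Square the bound in Lemma~\ref{dp} and use $(x+y)^2\le x^2/(1-q)+y^2/q$ with $q=q(t_n)$. This gives
\[
\E R_n^2\le A(t_n)(m_n-m_{n-1})-\frac{\beta-1}{q(t_n)}\,m_{n-1}.
\]
Since $\beta-1\ge\kappa h$, we obtain $m_n\ge(1+h\Lambda(t_n))m_{n-1}+\E R_n^2/A(t_n)$. Iterating,
\[
m_N\ge\sum_{n=1}^N\psi_n\,\E R_n^2,\qquad
\psi_n=\frac1{A(t_n)}\prod_{k=n+1}^N\big(1+h\Lambda(t_k)\big).
\]
The sequence $\beta^{-n}\psi_n$ is nonincreasing by Lemma~\ref{ref}, and $\E R_n^2/t_n^2$ is nonincreasing by Lemma~\ref{star}. Chebyshev's sum inequality with weights $\beta^nt_n^2$ gives
\[
m_N\ge\frac{\sum_{n=1}^N\psi_nt_n^2}{\sum_{n=1}^N\beta^nt_n^2}\;\sum_{n=1}^N\beta^n\E R_n^2 .
\]
By \eqref{H}, the fraction tends to $H(T)/G(T)=1/\rho(\kappa T)$. Now \eqref{lim1} and \eqref{lim2} give \eqref{sc}.

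\emph{Step 3: a common starting point.}
Let $Z_0=\hat Z_0$, and let $\tau$ be the first zero of $\hat Z$, capped at $T$. If $Z_0>0$, then before $\tau$ the derivative of $\hat Z-Z$ is at most $b_-(\hat Z)-b_-(Z)$. This is nonpositive when $\hat Z>Z$, so $0\le\hat Z\le Z$ on $[0,\tau]$. Likewise $Z\le\hat Z\le0$ there if $Z_0<0$. Thus $\hat Z^2\le Z^2$ on $[0,\tau]$.

On $\{\tau<T\}$, condition on the path of $W$ up to $\tau$. Steps 1 and 2 apply to the shifted processes with horizon $T-\tau$. Since $1\le\rho(\kappa(T-\tau))\le\rho(\kappa T)$, adding the two parts proves \eqref{sc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The first inequality holds because $\cA^d\subset\cA$. For the second, put $e_1=\eta^\mu_--r$, $e_2=r-\eta^\mu_+$ and
\begin{equation}\label{bi}
b_i(x)=\min_{\theta\in[\theta^\mu_-,\theta^\mu_+]}\theta(e_i-x),\qquad i=1,2 .
\end{equation}
Then $b_-(x)=b_1(x)$ and $-b_+(-x)=b_2(x)$. Both functions are concave, and replacing $Z$ by $-Z$ exchanges them. We may therefore assume $e_1\ge e_2$, so that \eqref{side} holds.

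Take $\gamma\in\cA$, work under $\bbQ$, and condition on the entire paths of $W^S$ and $W^\sigma$. Then $\gamma$ is adapted to the Brownian motion $W^\mu$, and $D$ is a deterministic nonincreasing function. Write $D_t=\lambda([t,T])$, where $\lambda$ is the positive measure $-dD$ plus an atom of mass $D_T$ at $T$. For $f\ge0$,
\[
\int_0^TD_tf(t)\,dt=\int_{[0,T]}\int_0^uf(t)\,dt\,\lambda(du).
\]
Apply Proposition~\ref{scalar} with each horizon $u\le T$ and use $\rho(\kappa u)\le\rho(\kappa T)$. Integrating against $\lambda$ and removing the conditioning, we get
\[
\E^{\bbQ}\int_0^Te^{\kappa t}D_t\hat Z_t^2\,dt\le\rho(\kappa T)\,\E^{\bbQ}\int_0^Te^{\kappa t}D_tZ_t^2\,dt .
\]
By \eqref{Q}, $J_T(\hat\gamma)\le\rho(\kappa T)J_T(\gamma)$.
\end{proof}

\section{Sharpness of the Bound and Exactness of the Rule}

Fix $T,r,\xi$ and the intervals for $\theta^\sigma$ and $\eta^\sigma$. These determine $\kappa$. By a \emph{model} we mean a choice of the remaining data $\theta^\mu_\pm,\eta^\mu_\pm,\sigma,\mu_0,\nu_0$.

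\begin{theorem}\label{sharp}
Let $C\ge1$ and $0<\rho'<\rho(\kappa T)$. There are a time $\delta\in(0,T)$, a model with $\eta^\mu_->r$, a constant scenario $\gamma^0$ and a scenario $\gamma^1\in\cA^d$ with one jump, such that every $\gamma\in\cA$ satisfies
\begin{equation}\label{alt}
J_\delta(\gamma)>C\,J_\delta(\gamma^1)\qquad\text{or}\qquad J_T(\gamma)>\rho'\,J_T(\gamma^0).
\end{equation}
If $C\ge\rho(\kappa T)$, the corner rule satisfies the second inequality. Consequently,
\begin{equation}\label{minimax}
\sup_{\rm models}\frac{J_T(\hat\gamma)}{J^d_T}
=\sup_{\rm models}\frac{J_T(\hat\gamma)}{J^*_T}
=\sup_{\rm models}\ \inf_{\gamma\in\cA}\ \sup_{0<t\le T}\frac{J_t(\gamma)}{J^*_t}
=\rho(\kappa T).
\end{equation}
\end{theorem}

In the example, $\mu$ starts below $r$ and has an upward trend in every scenario. Bringing it to $r$ at once makes the premium small at first, but $\mu$ then moves away from $r$ for the rest of the period.

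\begin{proof}
Let $c=Tq(T)$. For $\varepsilon\in(0,1)$, take
\[
\theta^\mu_\pm=\sigma=\varepsilon,\quad \eta^\mu_-=r+\varepsilon^{-1},\quad\eta^\mu_+=r+\varepsilon^{-2},\quad\mu_0=r-c,\quad\nu_0=\varepsilon^{-1}.
\]
Then
\[
dZ_t=(p_t-\varepsilon Z_t)\,dt+\varepsilon\,dW^\mu_t,\qquad Z_0=-c,
\]
where the scenario chooses $p_t\in[1,1/\varepsilon]$. Let $\gamma^0$ use $p\equiv1$. Let $\gamma^1$ use $p=1/\varepsilon$ before time $c\varepsilon$ and $p=1$ afterwards. Both use $(\theta^\sigma,\eta^\sigma)\equiv(\theta^\sigma_-,\eta^\sigma_+)$.

In these two scenarios $Z$ and $\nu$ are independent. As $\varepsilon\to0$, $\E Z_t^2$ converges boundedly on $(0,T]$ to $(t-c)^2$ under $\gamma^0$ and to $t^2$ under $\gamma^1$. By Lemma~\ref{apriori}(ii),
\begin{equation}\label{comp}
\limsup_{\varepsilon\to0}2\nu_0J_T(\gamma^0)\le H(T),\qquad
\limsup_{\varepsilon\to0}2\nu_0J_\delta(\gamma^1)\le e^{\kappa T}\delta^3/3 .
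\end{equation}
Put $C_1=(Ce^{\kappa T})^{1/2}$. Since $G(T)>\rho'H(T)$, we can fix $\delta\in(0,T)$ with
\begin{equation}\label{delta}
\int_0^Te^{\kappa t}\big((t-(1+C_1)\delta)^+\big)^2dt>\rho'H(T).
\end{equation}

Write $\|V\|_*=(\E^{\bbQ}[D_TV^2])^{1/2}$. By Lemma~\ref{apriori}(iii), $\|1\|_*\to1$ as $\varepsilon\to0$. Take $\varepsilon$ so small that $2\nu_0J_\delta(\gamma^1)\le e^{\kappa T}\delta^3$, and suppose that $\gamma\in\cA$ violates the first inequality in \eqref{alt}. Then \eqref{Q} gives $\int_0^\delta\|Z_s\|_*^2ds\le C_1^2\delta^3$. So $\|Z_s\|_*\le C_1\delta$ for some $s\le\delta$.

For $t\in[\delta,T]$, variation of constants and $p\ge1$ give
\[
e^{-\varepsilon T}(t-\delta)\le|Z_t|+|Z_s|+\varepsilon\Big|\int_s^te^{-\varepsilon(t-v)}dW^\mu_v\Big| .
\]
Therefore
\[
\|Z_t\|_*\ge e^{-\varepsilon T}(t-\delta)\|1\|_*-C_1\delta-\varepsilon\sqrt T .
\]
The right-hand side does not depend on $\gamma$ and converges uniformly to $t-(1+C_1)\delta$. By \eqref{Q}, $2\nu_0J_T(\gamma)\ge\int_\delta^Te^{\kappa t}\|Z_t\|_*^2dt$. Hence \eqref{comp} and \eqref{delta} give the second inequality in \eqref{alt} for all $\varepsilon$ below a threshold independent of $\gamma$.

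If $C\ge\rho(\kappa T)$, Theorem~\ref{lower} with horizon $\delta$ excludes the first inequality for $\hat\gamma$. With this choice of $C$, \eqref{alt} shows that all three quantities in \eqref{minimax} are at least $\rho'$. They are at most $\rho(\kappa T)$ by Theorem~\ref{lower}, since $\hat\gamma$ does not depend on the horizon and $\rho$ is nondecreasing.
\end{proof}

\begin{corollary}\label{follower}
Consider minimizing $\E\int_0^TZ_t^2dt$ subject to $dZ_t=\alpha_t\,dt+\sigma\,dW_t$ with adapted $\alpha_t\in[\alpha_-,\alpha_+]$. The control that uses $\alpha_-$ when $Z>0$ and $\alpha_+$ otherwise costs at most $4$ times the optimum. No smaller constant holds for all $Z_0$, $\sigma>0$ and $\alpha_\pm$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{scalar} with $\kappa=0$ and constant $b_\pm$, changing the sign of $Z$ if $\alpha_-+\alpha_+<0$. For sharpness, take $Z_0=-T/2$, $\sigma=\varepsilon$ and $[\alpha_-,\alpha_+]=[1,1/\varepsilon]$. The cost of $\alpha\equiv1$ tends to $T^3/12$ as $\varepsilon\to0$. The first zero $\tau$ of $\hat Z$ tends to $0$, and $\hat Z_t\ge t-\tau+\varepsilon(W_t-W_\tau)$ for $t\ge\tau$. By Fatou's lemma, the cost of $\hat Z$ has lower limit at least $T^3/3$.
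\end{proof}

The examples above use extreme coefficients. The last result shows that the failure of the corner rule is not confined to them.

\begin{theorem}\label{exact}
Assume $\eta^\mu_-<\eta^\mu_+$. For any values of the other data and any $T>0$, we have $J_T(\hat\gamma)=J^*_T$ if and only if $\eta^\mu_-+\eta^\mu_+=2r$.
\end{theorem}

\begin{proof}
In the notation of \eqref{bi}, the condition says that $e_1=e_2$.

Suppose that it holds. We follow \cite{IW}. Condition on $(W^S,W^\sigma)$ as in the proof of Theorem~\ref{lower}. In any scenario, Tanaka's formula gives
\[
d|Z|\ge b_1(|Z|)\,dt+\sigma\,dB,\qquad B=\int\sgn(Z)\,dW^\mu .
\]
So $|Z|$ dominates the diffusion with drift $b_1$ and noise $\sigma B$, started at $|Z_0|$ and reflected at $0$. The process $|\hat Z|$ has the law of this diffusion. Hence \eqref{sc} holds with constant $1$, and the proof of Theorem~\ref{lower} gives $J_T(\hat\gamma)=J^*_T$.

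Conversely, suppose that $J_T(\hat\gamma)=J^*_T$. The function $w(t)=\E[1/\hat\nu_t]$ is positive, and it is $C^1$ by It\^o's formula. Let
\[
U(t,x)=\inf\,\E\Big[\int_t^Tw(s)Z_s^2\,ds\ \Big|\ Z_t=x\Big],
\]
where the infimum is over parameters $(\theta^\mu,\eta^\mu)$ adapted to $W^\mu$. This problem has a compact control set, a drift affine in the state, constant nonzero noise, and a $C^{1,2}$ running cost of quadratic growth. For such problems, $U$ is continuous with polynomial growth, has locally bounded generalized derivatives $U_t,U_x,U_{xx}$, and satisfies
\begin{equation}\label{hjb}
U_t+\tfrac12\sigma^2U_{xx}+\min(b_-U_x,b_+U_x)+wx^2=0,\qquad U(T,\cdot)=0,
\end{equation}
almost everywhere \cite[Chapters 3 and 4]{Kr}. Then $U_x$ is locally H\"older continuous, and interior regularity for the heat equation gives $U\in C^{1,2}((0,T)\times\bbR)$.

By independence,
\[
2J^*_T\le U(0,Z_0)\le\E\int_0^Tw(t)\hat Z_t^2\,dt=2J_T(\hat\gamma),
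\]
so equality holds throughout. It\^o's formula, with localization, now gives
\[
\E\int_0^T\big[\hat b\,U_x-\min(b_-U_x,b_+U_x)\big](t,\hat Z_t)\,dt=0 .
\]
The integrand is nonnegative, and the law of $\hat Z_t$ is equivalent to Lebesgue measure by Girsanov's theorem. Since $b_-<b_+$, it follows that $xU_x(t,x)\ge0$ on $(0,T)\times\bbR$. In particular, $U_x(t,0)=0$.

By \eqref{hjb}, the functions $U^1(t,x)=U(t,x)$ and $U^2(t,x)=U(t,-x)$ therefore satisfy, for $x\ge0$,
\[
U^i_t+\tfrac12\sigma^2U^i_{xx}+b_iU^i_x+wx^2=0,\qquad U^i_x(t,0)=0 .
\]
Let $R^i$ be the diffusion with drift $b_i$ and noise $\sigma W^\mu$, reflected at $0$ and started from $0$ at time $T/2$. It\^o's formula yields
\begin{equation}\label{equal}
\E\int_{T/2}^Tw(t)(R^1_t)^2dt=U(T/2,0)=\E\int_{T/2}^Tw(t)(R^2_t)^2dt .
\end{equation}
If $e_1>e_2$, then $b_1>b_2$ everywhere, so $R^1\ge R^2\ge0$ by comparison. Equation \eqref{equal} forces $R^1=R^2$. This is impossible, because their drifts differ on every excursion from $0$. The case $e_1<e_2$ is symmetric, so $e_1=e_2$.
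\end{proof}

\section{Conclusion}

When the long-run level of the drift is uncertain, the corner rule of \cite{U} is the worst adapted scenario only for intervals centred at the interest rate. For every box it still locates the robust premium $J^*_T$ between $J_T(\hat\gamma)/\rho(\kappa T)$ and $J_T(\hat\gamma)$. Uniformly over models, the factor $\rho(\kappa T)$ cannot be reduced, either for this rule or for any other rule that must serve all horizons up to $T$.

Our extremal models have a large initial variance, a nearly deterministic drift and $\eta^\mu_->r$. We have not determined the best factor for a fixed initial variance, under the restriction $r\in[\eta^\mu_-,\eta^\mu_+]$, or when the noises of $\mu$ and $\nu$ are correlated.

\begin{thebibliography}{99}

\bibitem{AC} S. Ankirchner, S. Christensen, J. Kallsen, P. Le Borne and S. Perko. Learning to steer with Brownian noise. arXiv:2410.03221, 2024.

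\bibitem{Be} V. E. Bene\v{s}. Girsanov functionals and optimal bang-bang laws for final value stochastic control. \emph{Stochastic Process. Appl.} 2, 127--140, 1974.

\bibitem{BSW} V. E. Bene\v{s}, L. A. Shepp and H. S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics} 4, 39--83, 1980.

\bibitem{GS} I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18, 141--153, 1989.

\bibitem{HS} D. Hern\'andez-Hern\'andez and A. Schied. Robust utility maximization in a stochastic factor model. \emph{Statist. Decisions} 24, 109--125, 2006.

\bibitem{IW} N. Ikeda and S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. \emph{Osaka J. Math.} 14, 619--633, 1977.

\bibitem{KS} I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22, 856--877, 1984.

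\bibitem{Ka} S. Karlin. \emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem{Ke} O. Kella. Concavity and reflected L\'evy processes. \emph{J. Appl. Probab.} 29, 209--215, 1992.

\bibitem{KW} J. Kim and H. Y. Wong. Robust stochastic optimization in diffusion markets. arXiv:2612.16151, 2026.

\bibitem{Kr} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Lo} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 497--520, 1962.

\bibitem{Me} R. C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econom. Statist.} 51, 247--257, 1969.

\bibitem{NN} A. Neufeld and M. Nutz. Robust utility maximization with L\'evy processes. \emph{Math. Finance} 28, 82--105, 2018.

\bibitem{LQ} \emph{Stochastic linear--quadratic control with interval constraints}. Preprint, arXiv:2612.12381, 2026.

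\bibitem{To} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 305--321, 1978.

\bibitem{U} K. U\u{g}urlu. Portfolio optimization with nondominated priors and unbounded parameters. arXiv:1807.05773, 2018.

\end{thebibliography}
\end{document}
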